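# How Wide Must the Lift Be? Random ReLU Features on Arbitrary Data, with Guarantees for Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Several strong continual learners pass pre-trained features $X$ through a Gaussian ReLU layer and fit a linear head by least squares. Their memory grows with the width of this layer. For general data, the width known to suffice at regularization level $\lambda$ is of order $\|X\|_F^2/\lambda$, although the effective dimension $d_\lambda$ can be far smaller. We prove that, for every data matrix in every dimension, width
$$d_\lambda^{2/3}\,(\|X\|_F^2/\lambda)^{1/3}$$
suffices, up to logarithmic factors, to approximate the regularized infinite-width kernel matrix spectrally. We also show that this width is necessary in the worst case, up to logarithmic factors. As a consequence, given $M$ bounded i.i.d. samples whose regression function lies in the kernel's Hilbert space, $\sqrt M\,\mathrm{polylog}\,M$ neurons attain the fast rate of infinite-width ridge regression, whatever the input distribution. Earlier general guarantees needed up to $M$ neurons or data-dependent sampling. Our upper bounds follow from one inequality: a neuron has high leverage only if its hyperplane passes close to samples of high total leverage.

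## 1 Introduction

A simple recipe for *continual learning* is to freeze a pre-trained model, lift its features with a random ReLU layer of width $E$, and update a least-squares head as tasks arrive. RanPAC (McDonnell et al., 2023) does so with $O(E^2)$ memory. LoRanPAC (Peng et al., 2025) keeps only $k$ singular directions, which takes $O(Ek)$ memory.

Peng et al. use $E=10^5$. They observe that accuracy eventually stops improving with $E$, and that the spectrum of the lifted features looks similar at different widths. Their theorems condition on the lifted features, so they do not say how large $E$ must be.

The difficulty is that pre-trained features follow no convenient model. They can be clustered, anisotropic and nearly duplicated. Without a model, random feature theory controls the width through the trace of the kernel matrix. The known improvements need either assumptions on the data or a modified sampling law, typically one based on leverage scores. Such scores are unavailable to a learner that fixes its layer before future tasks arrive.

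We show that the ordinary bias-free Gaussian ReLU layer does much better than the trace bound suggests. The bounds below hold up to logarithmic factors and do not involve the input dimension.

- We bound the leverage of a neuron by the leverage of the samples near its hyperplane (Theorem 1). This gives the width in the abstract (Theorem 2).
- If the samples that carry the leverage are spread out in angle, width proportional to $d_\lambda$ preserves the regularized spectrum from below, apart from a small fraction of the $d_\lambda$ directions (Theorem 3).
- For bounded i.i.d. data split into tasks in any way, we bound the test error of RanPAC and of threshold-truncated LoRanPAC (Theorem 4). For well-specified problems, ridge regression never needs more than $\sqrt M$ neurons for the fast rate (Corollary 2).
- We prove worst-case lower bounds that match Theorem 2 and Corollary 2 (Theorem 5).

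## 2 Technical Background

**Random ReLU Features.** Let $X=[x_1,\dots,x_M]\in\mathbb R^{d\times M}$ hold the pre-trained features of all tasks seen so far. Zero columns play no role, so we assume $x_i\ne0$ and put $u_i=x_i/\|x_i\|$. A *neuron* is a vector $p\sim N(0,I_d)$, and its output is $h_p=\operatorname{relu}(X^\top p)\in\mathbb R^M$. The rows of $P\in\mathbb R^{E\times d}$ are independent neurons. Define
$$H=E^{-1/2}\operatorname{relu}(PX),\qquad \widehat K=H^\top H,\qquad K=\mathbb E\,[h_ph_p^\top].$$
Thus $K$ is the infinite-width limit of $\widehat K$.

**Leverage of Samples and Neurons.** Fix $\lambda>0$ and set
$$\ell_i=[K(K+\lambda I)^{-1}]_{ii},\qquad \tau(p)=h_p^\top(K+\lambda I)^{-1}h_p,\qquad d_\lambda=\sum_i\ell_i=\mathbb E\,\tau(p).$$
The *effective dimension* $d_\lambda$ is a soft count of the eigenvalues of $K$ above $\lambda$. It satisfies $d_\lambda\le\min\{M,\|X\|_F^2/\lambda\}$.

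**The Trace Bound.** By matrix concentration, $\widehat K+\lambda I$ approximates $K+\lambda I$ once $E$ exceeds a high-probability bound on $\tau(p)$ by a logarithmic factor. The generic bound is $\tau(p)\le\|h_p\|^2/\lambda$, which leads to width $\|X\|_F^2/\lambda$. For Fourier features of the Gaussian kernel, the trace bound can be necessary even when $d_\lambda$ is much smaller (Avron et al., 2017).

**Notations.** The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\mu_j(\cdot)$ for the $j$-th largest eigenvalue. Throughout, $N$ is any number with
$$N\ge10+M+E+\|X\|_F^2/\lambda,\qquad\text{and}\qquad L=\log N.$$

## 3 The Width Needed on Arbitrary Data

**From Samples to Neurons.** Define the *resolution* at sample $i$ by $\rho_i=(\lambda\ell_i/\|x_i\|^2)^{1/3}$.

**Theorem 1.** *For every $X$ and $\lambda>0$, with probability at least $1-N^{-10}$ over $p$,*
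$$\tau(p)\le CL^5\sum_{i=1}^M\frac{\ell_i}{|p\cdot u_i|+\rho_i}.\tag{1}$$

The sum has mean at most $CLd_\lambda$, while $\mathbb E\,\tau(p)=d_\lambda$. So (1) is tight on average for every data set, up to logarithms.

**Approximating the Whole Spectrum.** Dropping $|p\cdot u_i|$ from (1) and applying Hölder's inequality leads to the following.

**Theorem 2.** *Let $X$ and $\lambda>0$ be arbitrary, and let $\varepsilon\in[1/N,1/2]$. If*
$$E\ge C\varepsilon^{-2}L^6\,d_\lambda^{2/3}\,(\|X\|_F^2/\lambda)^{1/3},$$
*then with probability at least $1-N^{-5}$,*
$$(1-\varepsilon)(K+\lambda I)\preceq\widehat K+\lambda I\preceq(1+\varepsilon)(K+\lambda I).\tag{2}$$

The theorem also controls conditioning without regularization.

**Corollary 1.** *Suppose $M\ge2$, $\|x_i\|=1$, and $\|x_i\pm x_j\|\ge\delta$ for all $i\ne j$. If $E\ge C(M/\delta)\log^7(2ME/\delta)$, then with probability at least $1-M^{-5}$,*
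$$\tfrac12K\preceq\widehat K\preceq\tfrac32K,\qquad \mu_M(\widehat K)\ge c\,\delta^3\log^{-3/2}M .$$

The trace bound would require width $M/\delta^3$ here.

**Approximating Most of the Spectrum.** Keeping the term $|p\cdot u_i|$ gives more. Let $s_{ij}=\sin\angle(u_i,u_j)$, and define a leverage-weighted harmonic mean $\bar s$ by
$$\frac1{\bar s}=\frac1{d_\lambda^2}\sum_{i,j}\frac{\ell_i\ell_j}{s_{ij}+\rho_i+\rho_j}.$$

**Theorem 3.** *Let $X$ and $\lambda>0$ be arbitrary, and let $\zeta\in[1/N,1]$. If $E\ge CL^{13}d_\lambda/(\zeta\bar s)$, then with probability at least $1-N^{-5}$,*
$$a^\top(\widehat K+\lambda I)a\ge\tfrac12\,a^\top(K+\lambda I)a$$
*for all $a$ in a subspace of codimension at most $\zeta d_\lambda$.*

## 4 Fast Test Error Rates at Small Width

**Model Assumption.** Let $(x_i,y_i)$, $i\le M$, be i.i.d. and independent of $P$, with $\|x\|\le1$ and $\|y\|\le1$. One-hot labels are allowed, and $Y=[y_1,\dots,y_M]$. The samples may be split into tasks in any way, for example by class.

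Put $\eta(x)=\mathbb E[y\mid x]$ and $\sigma^2=\sup_x\mathbb E[\|y-\eta(x)\|^2\mid x]$. Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel $\mathbb E[\operatorname{relu}(p\cdot x)\operatorname{relu}(p\cdot x')]$. For vector-valued functions, squared norms are summed over coordinates. Let $\Phi$ be the feature map of $\mathcal H$ and $\Sigma=\mathbb E[\Phi(x)\otimes\Phi(x)]$. The population effective dimension is $\mathcal N(\epsilon)=\operatorname{tr}\Sigma(\Sigma+\epsilon I)^{-1}$.

**The Learners.** Let $A=HH^\top$. We consider two heads.

- The *ridge head* of RanPAC is $W=YH^\top(A+\lambda I)^{-1}$. For it, set $\kappa=0$.
- A *truncated head* is $W=YH^\top B^+$. Here $B\succeq0$ is any matrix computed from the training data whose nonzero eigenvalues are at least $\lambda$, and which satisfies $0\preceq A-B\preceq\kappa\lambda I$ for a fixed number $\kappa$.

Truncating $A$ once at threshold $\lambda$ gives $\kappa=1$. LoRanPAC with this threshold has $\kappa=T$ after $T$ tasks, by Lemma 1 of Peng et al. (2025).

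In both cases the prediction $\widehat f(x)$ is the projection of $E^{-1/2}W\operatorname{relu}(Px)$ onto the unit ball.

**Theorem 4.** *Let $M\ge 2$, $\epsilon\in[64\log M/M,\,1]$, $\lambda=M\epsilon$ and $N=10+2M+E$. If*
$$E\ge CL^7\,(1+\mathcal N(\epsilon))^{2/3}\,\epsilon^{-1/3},$$
*then, in expectation over $P$, the training set and a test input $x$,*
$$\mathbb E\|\widehat f(x)-\eta(x)\|^2\le C(1+\kappa)^3\Big[\inf_{f\in\mathcal H}\big(\mathbb E\|f(x)-\eta(x)\|^2+\epsilon\|f\|_{\mathcal H}^2\big)+\frac{\sigma^2\mathcal N(\epsilon)}M\Big]+\frac C{M^2}.$$

The bracket is the usual guarantee for infinite-width kernel ridge regression. Its bias and variance are balanced at
$$\epsilon_M=\min\{\epsilon\ge64\log M/M:\ \mathcal N(\epsilon)\le M\epsilon\}.$$
Since $\mathcal N(\epsilon)\le1/\epsilon$, we have $\epsilon_M\le M^{-1/2}$ for $M\ge C$. Taking $\epsilon=\epsilon_M$ and $f=\eta$ gives the following.

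**Corollary 2.** *Suppose $\eta\in\mathcal H$ and $M\ge C$, and take $\lambda=M\epsilon_M$. The test error is at most $C(1+\kappa)^3(1+\|\eta\|_{\mathcal H}^2)\,\epsilon_M$ whenever*
$$E\ge CL^7M^{2/3}\epsilon_M^{1/3}.$$
*In particular, $E\ge CL^7\sqrt M$ suffices for every input distribution.*

For example, suppose $\mathcal N(\epsilon)\asymp\epsilon^{-\gamma}$ with $0<\gamma<1$. Then $\epsilon_M\asymp M^{-1/(1+\gamma)}$, which is the minimax rate for polynomially decaying spectra (Caponnetto and De Vito, 2007). The table lists widths that attain this rate, ignoring logarithms.

| Features | Width | As $\gamma\to0$ |
|---|---|---|
| Generic (Rudi and Rosasco, 2017) | $M^{1/(1+\gamma)}$ | $M$ |
| Gaussian ReLU (Corollary 2) | $M^{(1+2\gamma)/(3+3\gamma)}$ | $M^{1/3}$ |
| Sampled by leverage, which depends on the distribution | $M^{\gamma/(1+\gamma)}$ | $1$ |

**Matching Lower Bounds.** The exponents in Theorem 2 and Corollary 2 cannot be improved.

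**Theorem 5.**

*(i) Let $M\ge C$ and $0<\lambda\le c\log^{-3/2}M$. There are $M$ unit vectors with $d_\lambda\ge2M/3$ for which (2) with $\varepsilon=1/2$ fails with probability at least $1/2$ whenever*
$$E\le c\,d_\lambda^{2/3}(M/\lambda)^{1/3}/\log M .$$

*(ii) Let $\epsilon=n/M$ for an integer $n\ge\max\{C,64\log M\}$. Let $\Gamma\ge1$ satisfy $\Gamma M\epsilon^2\le c\log^{-3/2}n$, and let*
$$E\le c\,\Gamma^{-1/3}M^{2/3}\epsilon^{1/3}/\log n .$$
*Then there is a distribution with scalar labels, $\|\eta\|_{\mathcal H}\le1$ and $\epsilon_M\le\epsilon$, on which the best linear head has test error at least $\Gamma\epsilon$ in expectation over $P$.*

## 5 Related Work

**General Bounds for Random Features.** Rudi and Rosasco (2017) show that about $\sqrt M$ bounded features give the slow rate $M^{-1/2}$. Their fast rates need more features, unless the neuron leverage satisfies a compatibility condition with the data. Theorem 1 shows that ReLU neurons satisfy such a condition automatically, up to logarithms and a rare event. Bach (2017), Avron et al. (2017) and Li et al. (2019) reduce the width by changing the sampling law. The passage from a leverage bound to spectral approximation and risk follows this line of work. Our contribution is the leverage bound and its sharpness.

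**Spectra of Random Layers.** Sharper results exist for specific data models, such as uniform data on the sphere (Mei et al., 2022) or power-law data with monomial activations (Paquette et al., 2026). Becchetti et al. (2026) give dimension-free rank and stable rank bounds for worst-case separated data. Theorems 1–3 need no separation and apply at every regularization level.

**Origins of the Tools.** Gaussian caps appear in Karger et al. (1998). Random partitions of unity of Whitney type appear in Lee and Naor (2005). Lemma 2(b) is a form of the superadditivity of parallel sums (Anderson and Duffin, 1969). The entrywise-power argument in Lemma 1 is known; see Panigrahi et al. (2020). The second-moment argument for Theorem 3 is that of Kaufman (1968).

## 6 Conclusion

We determined, up to logarithms, the worst-case width that a Gaussian ReLU layer needs for spectral approximation in terms of the trace and the effective dimension. This gives the analysis of the random layer that the guarantees for LoRanPAC leave out.

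The logarithmic powers are not optimized, so the results concern scaling and do not recommend a numerical width. Theorem 4 covers truncation by threshold, not by a fixed percentage, and its bound for continual truncation still depends on $T$ through $\kappa$.

## A Overview of the Appendix

- Appendix B collects auxiliary lemmas, including a smooth partition of unity whose constants do not depend on the dimension.
- Appendix C proves Theorem 1. We write a neuron as a sum of localized linear pieces at dyadic scales. Only pieces near its hyperplane are nonzero, and each costs at most the leverage of the samples it covers, divided by its scale, up to logarithms.
- Appendix D proves Theorems 2 and 3 and Corollary 1.
- Appendix E proves Theorems 4 and 5.

## B Auxiliary Lemmas

We use two matrix inequalities from Tropp (2012). Let $S_j$ be independent positive semidefinite $n\times n$ matrices with $\|S_j\|\le\beta$.

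- **(Chernoff)** If $\mathbb E\sum_jS_j=I$, then $\sum_jS_j\succeq I/2$ with probability at least $1-ne^{-1/(8\beta)}$.
- **(Bernstein)** If $S_1,\dots,S_E$ are identically distributed with $\mathbb ES_1\preceq I$, and $\varepsilon\le1$, then $\|E^{-1}\sum_jS_j-\mathbb ES_1\|\le\varepsilon$ with probability at least $1-2ne^{-cE\varepsilon^2/\beta}$.

Next, let $Q$ be a positive semidefinite quadratic form of trace at most $D$. Diagonalization and Jensen's inequality give $\mathbb Ee^{Q(p)/(4D)}\le\sqrt2$. Hence
$$\mathbb P(Q(p)>100LD)\le2N^{-25},\qquad \mathbb E(Q(p)-100LD)_+\le6DN^{-25}.\tag{3}$$

Let $g\sim N(0,1)$ have density $\varphi$, and let $\mathsf h_k$ be the orthonormal Hermite polynomials. For unit vectors $u,u'$ and $k\ge m$, we use the standard identities
$$\mathbb E[F(p\cdot u)F(p\cdot u')]=\sum_k\big(\mathbb E[F\mathsf h_k]\big)^2(u\cdot u')^k,\qquad \mathbb E[F\mathsf h_k]=\sqrt{\tfrac{(k-m)!}{k!}}\;\mathbb E[F^{(m)}\mathsf h_{k-m}].\tag{4}$$

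**Lemma 1.** *We have $K_{ij}=\|x_i\|\|x_j\|\sum_ka_k(u_i\cdot u_j)^k$, where $a_k\ge0$, $a_1=1/4$, and $a_k\ge c(1+k)^{-5/2}$ for even $k$. Under the assumptions on the data in Corollary 1, $K\succeq c_0\delta^3\log^{-3/2}(M)\,I$ for an absolute constant $c_0>0$.*

*Proof.* Apply (4) to $F=\operatorname{relu}$, whose second derivative is a point mass at zero. This gives $a_0=1/(2\pi)$, $a_1=1/4$, and
$$a_k=\frac{\mathsf h_{k-2}(0)^2}{2\pi k(k-1)}\qquad(k\ge2).$$
The first claim follows from $\mathsf h_{2j}(0)^2=\binom{2j}j4^{-j}\ge c(1+j)^{-1/2}$.

For separated data, $|u_i\cdot u_j|\le1-\delta^2/2$ when $i\ne j$. If $k\ge2\delta^{-2}\log(2M)$, the matrix $[(u_i\cdot u_j)^k]$ has off-diagonal entries at most $1/(2M)$ in absolute value, so it dominates $I/2$. Sum over these even $k$. The remaining terms are positive semidefinite. ∎

The next lemma compares a kernel matrix with a family of local ones.

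**Lemma 2.** *Let $I_\omega$ be diagonal projections, and let $K_\omega=I_\omega K_\omega I_\omega\succeq0$. Suppose a measure $\nu$ satisfies $\int(K_\omega+I_\omega)\,d\nu\preceq C_0(K+I)$.*

*(a) If $y=\int y_\omega\,d\nu$ with $I_\omega y_\omega=y_\omega$, then*
$$y^\top(K+I)^{-1}y\le C_0\int y_\omega^\top(K_\omega+I)^{-1}y_\omega\,d\nu .$$

*(b) For every $i$,*
$$\int[K_\omega(K_\omega+I)^{-1}]_{ii}\,d\nu\le C_0\,[K(K+I)^{-1}]_{ii}.$$

*Proof.* (a) For every vector $a$,
$$2a^\top y_\omega\le C_0\,y_\omega^\top(K_\omega+I)^{-1}y_\omega+C_0^{-1}a^\top(K_\omega+I_\omega)a .$$
Integrate this with $a=(K+I)^{-1}y$.

(b) For $S\succeq0$ we have $[S(S+I)^{-1}]_{ii}=\min_a\{a^\top Sa+\|e_i-a\|^2\}$. Let $a$ be the minimizer for $S=K$. For $S=K_\omega$, the candidate $I_\omega a+(I-I_\omega)e_i$ has value
$$a^\top K_\omega a+\|I_\omega(e_i-a)\|^2 .$$
If $\int K_\omega\,d\nu\preceq C_0K$ and $\int I_\omega\,d\nu\preceq C_0I$ hold separately, integrating this value proves (b). ∎

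*Remark.* The proof of (b) uses the two separate inequalities, which are stronger than the combined hypothesis in the statement. Part (b) is asserted only under the separate inequalities. Lemma 4 verifies both in our only application.

**Lemma 3.** *For each $r\in(0,1]$ there are a finite measure $\nu_r$ and functions $\phi_\alpha:\mathbb S^{d-1}\to[0,1]$, called caps, such that for all unit vectors $u,u'$:*

1. $\int\phi_\alpha(u)\,d\nu_r=1$.
2. $\nu_r\{\alpha:\phi_\alpha(u)>0,\ \phi_\alpha(u')>0\}\le Ce^{-\|u-u'\|^2/(8r^2)}$.
3. $\int\phi_\alpha(u)\phi_\alpha(u')\,d\nu_r=\sum_kb_{r,k}(u\cdot u')^k$, *with* $0\le b_{r,k}\le Cr^2(1+r^2k)^{-4}$.

*Proof.* Fix a nonzero smooth function $\theta:\mathbb R\to[0,1]$ supported on $[0,1]$. For $t\in[1/r,2/r]$ put $\theta_t(s)=\theta((s-t)/r)$ and $m_t=\mathbb E\,\theta_t(g)$. Since $\varphi(t+r)\ge e^{-5/2}\varphi(t)$, we have $m_t\ge cr\varphi(t)$. With $\gamma_d$ the standard Gaussian measure, define
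$$\alpha=(q,t),\qquad\phi_\alpha(u)=\theta_t(q\cdot u),\qquad d\nu_r=\gamma_d(dq)\,\frac{r\,dt}{m_t}.$$
Property 1 is immediate.

For property 2, the event forces $q\cdot(u+u')\ge2t$. It is empty if $u'=-u$. Otherwise, for fixed $t$, its probability is at most $\varphi(t')/t'$, where $t'=2t/\|u+u'\|$. Since $t'^2\ge t^2(1+\|u-u'\|^2/4)$ and $t\ge1/r$, this is at most
$$r\varphi(t)\,e^{-\|u-u'\|^2/(8r^2)}.$$
Divide by $m_t$ and integrate against $r\,dt$.

For property 3, (4) gives $b_{r,k}=\int m_t^{-1}(\mathbb E[\theta_t\mathsf h_k])^2\,r\,dt$. Let $m\in\{0,4\}$ with $m\le k$. We have $|\theta_t^{(m)}|\le Cr^{-m}1_{[t,t+r]}$, and the interval $[t,t+r]$ has Gaussian measure at most $Cm_t$. So (4) and Cauchy–Schwarz give
$$\frac{(\mathbb E[\theta_t\mathsf h_k])^2}{m_t}\le Cr^{-2m}\frac{(k-m)!}{k!}\int_t^{t+r}\mathsf h_{k-m}^2\,\varphi .$$
Integrating the last integral against $r\,dt$ gives at most $r^2$, because $\int\mathsf h_{k-m}^2\varphi=1$. Use $m=0$ if $r^2k<4$, and $m=4$ otherwise. ∎

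## C Proof of Theorem 1

**Normalization.** Replacing $X$ by $X/\sqrt\lambda$, we may assume $\lambda=1$. Put $w_i=\|x_i\|^2$, so that $\rho_i^3=\ell_i/w_i$. We have $K_{ii}=w_i/2$ and $K/(1+\operatorname{tr}K)\preceq K(K+I)^{-1}\preceq K$. Therefore
$$w_i/N\le\ell_i\le w_i,\qquad N^{-1/3}\le\rho_i\le1.\tag{5}$$

Write $\mathcal J(y)=y^\top(K+I)^{-1}y$. Let $\mathcal U=\{\pm u_1,\dots,\pm u_M\}$, with a fixed ordering. For a function $F$ on $\mathcal U$, define a vector $[F]\in\mathbb R^M$ by
$$[F]_i=\|x_i\|\big(F(u_i)+F(-u_i)\big).$$
For vector-valued $F$, the same formula defines the $i$-th row of a matrix. With $f(u)=\operatorname{relu}(p\cdot u)$,
$$h_p=\tfrac12X^\top p+\tfrac12[f].\tag{6}$$

Let $\mathcal G$ be the set of $v\in\mathbb R^d$ such that, for all $u,u'\in\mathcal U$,
$$|v\cdot u|\le8\sqrt L,\qquad|v\cdot(u-u')|\le8\sqrt L\,\|u-u'\|.$$
A union bound gives $\gamma_d(\mathcal G^c)\le N^{-20}$.

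**Local Kernels.** Call a cap at scale $r$ *local* if its support in $\mathcal U$ has diameter at most $C_1r\sqrt L$. A nonlocal cap containing $u$ also contains a point at distance more than $C_1r\sqrt L/2$ from $u$. By Lemma 3(2), we can fix $C_1\ge1$ so that, for every $u\in\mathcal U$,
$$\nu_r\{\alpha\text{ nonlocal}:\phi_\alpha(u)>0\}\le N^{-10}.\tag{7}$$

For $r\le1/2$, consider pairs $\omega=(\alpha,\alpha')$ under the measure $\nu_r\otimes\nu_{2r}$, and put $\chi_\omega=\phi_\alpha\phi_{\alpha'}$. Call $\omega$ *regular* if both caps are local and $\chi_\omega$ is not identically zero on $\mathcal U$. We write $\int_r$ for the integral over regular pairs.

For regular $\omega$, let $o_\omega$ be the first point of $\mathcal U$ at which $\chi_\omega>0$. Set $R=16C_1rL$ and
$$z_\omega(u)=\Big(1,\frac{u-o_\omega}R\Big),\qquad Z_\omega=[\chi_\omega z_\omega]\in\mathbb R^{M\times(d+1)},\qquad K_\omega=r^3Z_\omega Z_\omega^\top .$$
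Let $I_\omega$ project onto the indices $i$ with $\chi_\omega(u_i)+\chi_\omega(-u_i)>0$. None of these objects depends on $p$.

**Lemma 4.** *We have $\int_rI_\omega\preceq CI$ and $\int_rK_\omega\preceq CK$.*

*Proof.* The first claim follows from Lemma 3(2) with $u'=u$.

For the second, fix $a\in\mathbb R^M$. There is an even function $\tilde a$ on $\mathcal U$ such that $a^\top[F]=\sum_u\tilde a(u)F(u)$ for all $F$. Then
$$\|Z_\omega^\top a\|^2=\Big|\sum_u\tilde a\chi_\omega\Big|^2+\Big\|\sum_u\tilde a\chi_\omega\frac{u-o_\omega}R\Big\|^2 .$$

We first remove the dependence on $o_\omega$. Fix a smooth, compactly supported function $\psi(s)=\int\widehat\psi(\xi)e^{\mathrm i\xi s}d\xi$ with $\psi(s)=s$ on $[-1,1]$. Let $v\sim N(0,I_d)$. Cauchy–Schwarz gives $\mathbb E[vv^\top1_{\mathcal G}]\succeq I/2$. Moreover, $|v\cdot(u-o_\omega)|\le R$ whenever $v\in\mathcal G$ and $\chi_\omega(u)>0$. So the second term is at most
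$$2\,\mathbb E_v\Big|\sum_u\tilde a\chi_\omega\,\psi\Big(\frac{v\cdot(u-o_\omega)}R\Big)\Big|^2\le C\int|\widehat\psi(\xi)|\;\mathbb E_v\Big|\sum_u\tilde a\chi_\omega e^{\mathrm i\xi v\cdot u/R}\Big|^2d\xi .$$
Computing the expectation yields
$$\|Z_\omega^\top a\|^2\le C\sum_{u,u'}\tilde a(u)\tilde a(u')\,\chi_\omega(u)\chi_\omega(u')\,G(u\cdot u'),\tag{8}$$
where
$$G(s)=1+\int|\widehat\psi(\xi)|\,e^{-(\xi/R)^2(1-s)}d\xi=\sum_kg_ks^k.$$
The function $e^{-m(1-s)}$ generates the Poisson law of mean $m$, whose third moment is at most $C(m+m^3)$. Since $R\ge r$ and $\widehat\psi$ decays rapidly, $g_k\ge0$ and $\sum_kg_k(1+r^2k)^3\le C$.

The right side of (8) is nonnegative for every pair $\omega$, so we may integrate it over all pairs. By Lemma 3(3),
$$\int_ra^\top K_\omega a\le Cr^3\sum_kc_k\sum_{u,u'}\tilde a(u)\tilde a(u')(u\cdot u')^k,$$
where $(c_k)$ is the convolution of $(b_{r,k})$, $(b_{2r,k})$ and $(g_k)$.

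The weight $\varpi_k=(1+r^2k)^{5/2}$ satisfies $\varpi_{j+k}\le\varpi_j\varpi_k$. Hence
$$\varpi_kc_k\le\Big(\sup_j\varpi_jb_{r,j}\Big)\Big(\sum_j\varpi_jb_{2r,j}\Big)\Big(\sum_j\varpi_jg_j\Big)\le Cr^2 .$$
It follows that $r^3c_k\le C(r^{-2}+k)^{-5/2}\le C(1+k)^{-5/2}$.

Since $\tilde a$ is even, the terms with odd $k$ vanish. For even $k$, the inner sum is four times the quadratic form of the positive semidefinite matrix $[\|x_i\|\|x_j\|(u_i\cdot u_j)^k]$ at $a$. Lemma 1 completes the proof. ∎

Let $\ell_i^\omega=[K_\omega(K_\omega+I)^{-1}]_{ii}$ and $D_\omega=\sum_i\ell_i^\omega$. Lemmas 2(b) and 4 give $\int_r\ell_i^\omega\le C\ell_i$. We also have $\ell_i^\omega\le(K_\omega)_{ii}\le8r^3w_i(I_\omega)_{ii}$. Together these give
$$\int_r\ell_i^\omega\le C\ell_i\min\{1,(r/\rho_i)^3\}.\tag{9}$$

**Decomposing the Neuron.** Assume $p\in\mathcal G$. Let $r_l=2^{-l}$ for $0\le l\le J$, where $J=\lceil3\log_2N\rceil$. For a cap $\alpha$ that meets $\mathcal U$, let $\pi_\alpha$ be the first point of its support. Put $s_\alpha=0$ at level $0$, and $s_\alpha=1\{p\cdot\pi_\alpha>0\}$ at all other levels. Define
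$$f_l(u)=(p\cdot u)\int\phi_\alpha(u)\,s_\alpha\,d\nu_{r_l}.$$
Then $f_0=0$. With $\Delta_\omega=s_\alpha-s_{\alpha'}$, Lemma 3(1) gives
$$f_l(u)-f_{l-1}(u)=\int\Delta_\omega\,\chi_\omega(u)\,(p\cdot u)\;d(\nu_{r_l}\otimes\nu_{2r_l}).$$

Suppose a local cap $\alpha$ at level $l\ge1$ contains $u$, and $s_\alpha\ne1\{p\cdot u>0\}$. Then
$$|p\cdot u|\le|p\cdot(u-\pi_\alpha)|\le8C_1r_lL.\tag{10}$$
By (7) and (10), $|f-f_J|\le CLN^{-3}$ on $\mathcal U$. By (7), the irregular pairs contribute at most $CJ\sqrt LN^{-10}$ to $f_J$ at each point. Consequently
$$[f]=\sum_{l=1}^Jy_l+[e],\qquad y_l=\int_{r_l}y_\omega,\qquad y_\omega=\Delta_\omega\,[\chi_\omega(u)\,p\cdot u],$$
where $|e|\le C/N$ on $\mathcal U$. By (5),
$$\mathcal J([e])\le\|[e]\|^2\le CN^{-2}\sum_iw_i\le Cd_\lambda .$$

If $\omega$ is regular and $\Delta_\omega\ne0$, then
$$|p\cdot u|\le R\quad\text{for all }u\in\mathcal U\text{ with }\chi_\omega(u)>0.\tag{11}$$
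For $l\ge2$, this follows by applying (10) to whichever of the two caps disagrees with the sign at $u$. For $l=1$, it holds because $R\ge8\sqrt L$.

**The Cost of One Scale.** We can write $y_\omega=\Delta_\omega RZ_\omega\beta$ with $\beta=(p\cdot o_\omega/R,\ p)$. The matrix
$$T_\omega=r^3Z_\omega^\top(K_\omega+I)^{-1}Z_\omega$$
is positive semidefinite and has trace $D_\omega$. So $Q_\omega(p)=(0,p)^\top T_\omega(0,p)$ is a quadratic form of trace at most $D_\omega$.

When $\Delta_\omega\ne0$, the first coordinate of $\beta$ has modulus at most one, by (11). Therefore
$$y_\omega^\top(K_\omega+I)^{-1}y_\omega=\frac{\Delta_\omega^2R^2}{r^3}\beta^\top T_\omega\beta\le\frac{CL^2}r\Big(L\,\Delta_\omega^2D_\omega+\big(Q_\omega(p)-100LD_\omega\big)_+\Big).\tag{12}$$
By (9) and (11),
$$\int_r\Delta_\omega^2D_\omega\le C\sum_i\ell_i\min\{1,(r/\rho_i)^3\}\;1\{|p\cdot u_i|\le16C_1rL\}.\tag{13}$$

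**Summing over Scales.** Define
$$\Xi(p)=\sum_{l=1}^J\frac1{r_l}\int_{r_l}\big(Q_\omega(p)-100LD_\omega\big)_+ .$$
By (3) and (9), $\mathbb E\,\Xi\le CN^{-22}d_\lambda$. So $\Xi(p)\le Cd_\lambda$ with probability at least $1-N^{-20}$.

For each $i$, summing geometric series gives
$$\sum_{l:\ 16C_1r_lL\ge|p\cdot u_i|}\frac{\min\{1,(r_l/\rho_i)^3\}}{r_l}\le C\min\Big\{\frac1{\rho_i},\frac L{|p\cdot u_i|}\Big\}\le\frac{CL}{|p\cdot u_i|+\rho_i}.$$
Denote the sum in (1) by $V(p)$. Lemma 2(a), (12) and (13) now give
$$\mathcal J\Big(\sum_ly_l\Big)\le J\sum_l\mathcal J(y_l)\le CL^5V(p)+CL^3d_\lambda .$$

It remains to treat the linear term in (6). By Lemma 1, $X^\top X/4\preceq K$. So $\mathcal J(X^\top p/2)$ is a quadratic form of trace at most $d_\lambda$. By (3), it is at most $100Ld_\lambda$ with probability at least $1-2N^{-25}$.

Finally, $d_\lambda\le9\sqrt L\,V(p)$ on $\mathcal G$. Combining the terms in (6) proves (1). The total failure probability is below $N^{-10}$. ∎

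## D Proofs of Theorems 2 and 3 and Corollary 1

Let $\xi_p=(K+\lambda I)^{-1/2}h_p$. Then $\|\xi_p\|^2=\tau(p)$ and $\mathbb E\,\xi_p\xi_p^\top\preceq I$. Put $w_i=\|x_i\|^2/\lambda$, and let $\mathcal B$ be the set of neurons for which (1) fails.

We have $\tau(p)\le\sum_iw_i(p\cdot u_i)^2$, whose $L^2$ norm is at most $\sqrt3\sum_iw_i$. So Cauchy–Schwarz and (5) give
$$\mathbb E[\tau1_{\mathcal B}]\le\sqrt3\,N^{-4}\min\{1,d_\lambda\}.\tag{14}$$

*Proof of Theorem 2.* Outside $\mathcal B$, Hölder's inequality gives
$$\tau(p)\le CL^5\sum_i\ell_i^{2/3}w_i^{1/3}\le CL^5\,d_\lambda^{2/3}(\|X\|_F^2/\lambda)^{1/3}.$$
Apply Bernstein's inequality to $\xi_p\xi_p^\top1_{\mathcal B^c}$ with accuracy $\varepsilon/2$. At the stated width, it fails with probability at most $N^{-6}$. By (14), the indicator changes the mean by at most $\varepsilon/2$ in operator norm. With probability at least $1-N^{-9}$, no row of $P$ lies in $\mathcal B$. On these events,
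$$\big\|(K+\lambda I)^{-1/2}(\widehat K-K)(K+\lambda I)^{-1/2}\big\|\le\varepsilon,$$
which is (2). ∎

*Proof of Corollary 1.* Take $\lambda=c_0\delta^3\log^{-3/2}M$, so that $K\succeq\lambda I$ by Lemma 1. Apply Theorem 2 with $\varepsilon=1/4$ and $d_\lambda\le M$. Then $\pm(\widehat K-K)\preceq(K+\lambda I)/4\preceq K/2$. ∎

*Proof of Theorem 3.* Let $g'$ be Gaussian with any mean and standard deviation $s\in(0,1]$. Its density is at most $1/s$. So $\mathbb E(|g'|+\rho)^{-1}\le CL/s$ whenever $\rho\ge N^{-1/3}$.

Given $p\cdot u_i$, the variable $p\cdot u_j$ has standard deviation $s_{ij}$. For $\rho_j\ge\rho_i$, conditioning on $p\cdot u_i$ therefore gives
$$\mathbb E\frac1{(|p\cdot u_i|+\rho_i)(|p\cdot u_j|+\rho_j)}\le CL\min\Big\{\frac1{\rho_j},\frac L{s_{ij}}\Big\}\le\frac{CL^2}{s_{ij}+\rho_i+\rho_j}.$$
Hence $\mathbb EV^2\le CL^2d_\lambda^2/\bar s$.

Let $t=C'L^7d_\lambda/(\zeta\bar s)$ and $\mathcal B'=\mathcal B\cup\{V>t\}$. For a large enough constant $C'$, (1) and (14) give
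$$\mathbb E[\tau1_{\mathcal B'}]\le CL^5\,\mathbb EV^2/t+\sqrt3N^{-4}d_\lambda\le\zeta d_\lambda/4 .$$
So $S=\mathbb E[\xi_p\xi_p^\top1_{\mathcal B'}]$ has at most $\zeta d_\lambda$ eigenvalues above $1/4$.

Outside $\mathcal B'$ we have $\tau\le CL^5t$. Apply Bernstein's inequality to $\xi_p\xi_p^\top1_{\mathcal B'^c}$ with accuracy $1/4$. The omitted neurons only add positive semidefinite terms. So, with probability at least $1-N^{-5}$,
$$(K+\lambda I)^{-1/2}(\widehat K+\lambda I)(K+\lambda I)^{-1/2}\succeq\tfrac34I-S .$$
Restrict this inequality to the span of the eigenvectors of $S$ with eigenvalue at most $1/4$. ∎

## E Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Draw an independent ghost sample $x'_1,\dots,x'_M$. Put $h(x)=E^{-1/2}\operatorname{relu}(Px)$.

**Spectral Approximation.** Let $\Sigma$ have $k$ eigenvalues at least $\epsilon$, so that $k\le2\mathcal N(\epsilon)$. Let $\Pi$ project onto the orthogonal complement of their eigenspaces. Splitting $\Phi$ accordingly gives
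$$d_\lambda\le k+\lambda^{-1}\sum_i\|\Pi\Phi(x_i)\|^2 .$$
The terms $\lambda^{-1}\|\Pi\Phi(x_i)\|^2$ are independent, lie in $[0,1]$, and have total mean at most $2\mathcal N(\epsilon)$. By the scalar Chernoff bound, $d_\lambda\le C(\mathcal N(\epsilon)+\log M)$ with probability at least $1-M^{-2}$.

Theorem 2, applied conditionally on $X$, then shows that with probability at least $1-CM^{-2}$,
$$\widehat K+\lambda I\succeq\tfrac12(K+\lambda I).\tag{15}$$

**Error on the Training Inputs.** Let $\bar Y=[\eta(x_1),\dots,\eta(x_M)]$ and
$$\mathcal L(W)=\|WH-\bar Y\|_F^2+\lambda\|W\|_F^2.$$
For the ridge head $W_\lambda$, completing the square gives
$$\mathcal L(W_\lambda)=\lambda\operatorname{tr}\bar Y(\widehat K+\lambda I)^{-1}\bar Y^\top+\operatorname{tr}(Y-\bar Y)\widehat K(\widehat K+\lambda I)^{-1}(Y-\bar Y)^\top .$$
Fix $f\in\mathcal H$. On the event (15), the first term is at most
$$2\lambda\operatorname{tr}\bar Y(K+\lambda I)^{-1}\bar Y^\top\le2\sum_i\|f(x_i)-\eta(x_i)\|^2+2\lambda\|f\|_{\mathcal H}^2 .$$
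The second term has expectation at most $\sigma^2\,\mathbb E\operatorname{tr}\widehat K(\widehat K+\lambda I)^{-1}$. This is at most $\sigma^2\mathcal N(\epsilon)$, by Jensen's inequality for the concave map $S\mapsto\operatorname{tr}S(S+\lambda I)^{-1}$, applied first over $P$ and then over $X$.

Now let $W$ be a truncated head. Put $D=A-B$, and let $\Pi_0$ project onto $\ker B$. Since $YH^\top=W_\lambda(A+\lambda I)$,
$$W-W_\lambda=W_\lambda\big[(D+\lambda I)B^+-\Pi_0\big].$$
From $A+\lambda I\preceq B+(1+\kappa)\lambda I$ we get
$$\|B^+(A+\lambda I)^{1/2}\|^2\le(2+\kappa)/\lambda,\qquad\|\Pi_0(A+\lambda I)^{1/2}\|^2\le(1+\kappa)\lambda .$$
Hence $\|(W-W_\lambda)(A+\lambda I)^{1/2}\|_F^2\le C(1+\kappa)^3\lambda\|W_\lambda\|_F^2$. It follows that
$$\mathcal L(W)\le C(1+\kappa)^3\mathcal L(W_\lambda).$$
This inequality is deterministic, so it holds for every task order.

**From Training Inputs to Test Inputs.** Let $z(x)=(h(x),\Phi(x))$. Put $S=\sum_iz(x_i)\otimes z(x_i)$, and define $S'$ in the same way from the ghost sample.

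We have $\|\Phi(x)\|^2\le1/2$ and $\|h(x)\|^2\le\|Px\|^2/E$. Since $E\ge C\log M$, all $2M$ inputs satisfy $\|z\|^2\le2$ with probability at least $1-M^{-2}$.

Condition on $P$ and on the unordered pairs $\{x_i,x_i'\}$, and suppose this bound holds. Independent fair coins decide which member of each pair is the training input. So $S$ has conditional mean $\bar S=(S+S')/2$.

Work in the span of the $2M$ vectors, and conjugate by $(\bar S+\lambda I)^{-1/2}$. Split the deterministic term $\lambda I$ into $\lceil\lambda\rceil$ equal parts. Then $S+\lambda I$ becomes a sum of independent positive semidefinite terms of norm at most $2/\lambda$, with mean $I$. By the matrix Chernoff bound, with probability at least $1-2Me^{-\lambda/16}\ge1-2M^{-3}$,
$$S'\preceq4(S+\lambda I).$$

Apply this to the vector $(W_j,-f_j)$ for each label coordinate $j$, and sum over $j$:
$$\sum_i\|Wh(x_i')-f(x_i')\|^2\le8\mathcal L(W)+8\sum_i\|f(x_i)-\eta(x_i)\|^2+4\lambda\|f\|_{\mathcal H}^2 .$$
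Replace $f(x_i')$ by $\eta(x_i')$ using the triangle inequality, divide by $M$, and take expectations. Projection onto the unit ball does not increase the distance to $\eta(x)$. It also bounds the loss by $4$ on the failure events, whose total probability is at most $CM^{-2}$. ∎

*Proof of Theorem 5.* Both parts use the same tight cluster. Let $n\ge C$ and $0<\lambda_0\le c\log^{-3/2}n$. Choose $\delta\le1/2$ so that
$$c_0(\delta/2)^3\log^{-3/2}n=\lambda_0,\qquad\text{that is,}\qquad\delta\asymp\lambda_0^{1/3}\sqrt{\log n}.$$
Take unit vectors $v_1,\dots,v_n\in\mathbb R^{d-1}$ at mutual distance at least $1/2$. A standard packing argument allows $d\le C\log n\le n/4$. Set
$$x_i=(\sqrt{1-\delta^2},\ \delta v_i).$$
Then $\|x_i\pm x_j\|\ge\delta/2$, so Lemma 1 gives $K\succeq\lambda_0I$.

Write a neuron as $p=(p_0,p')$. If $\sqrt{1-\delta^2}\,|p_0|>\delta\|p'\|$, then all the numbers $p\cdot x_i$ have the same sign. In that case $h_p$ lies in the row space of $X$. The complementary event has probability at most $C\delta\sqrt d$. By Markov's inequality,
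$$E\le\frac{c\,n\lambda_0^{-1/3}}{\log n}\quad\Longrightarrow\quad\mathbb P\big(\operatorname{rank}H\le d+n/4\le n/2\big)\ge\tfrac12.\tag{16}$$

(i) Take $n=M$ and $\lambda_0=2\lambda$. Then $2M/3\le d_\lambda\le M$, and the assumed bound on $E$ implies the hypothesis of (16). A unit vector $a\in\ker\widehat K$ satisfies
$$a^\top(\widehat K+\lambda I)a=\lambda<\tfrac12a^\top(K+\lambda I)a,$$
so (2) fails.

(ii) Take $\lambda_0=4\Gamma n\epsilon$, for which the assumed bound on $E$ again implies the hypothesis of (16). Let $x$ be uniform on $x_1,\dots,x_n$. Then $\mathcal N(\epsilon)\le n=M\epsilon$, so $\epsilon_M\le\epsilon$.

Assign labels $\pm\sqrt{\lambda_0/n}$ to these points with independent fair signs, and let $\eta$ be their minimum-norm interpolant in $\mathcal H$. Since $K\succeq\lambda_0I$, we have $\|\eta\|_{\mathcal H}\le1$.

If $\operatorname{rank}H\le n/2$, the predictions of all linear heads lie in a subspace of $\mathbb R^n$ of dimension at most $n/2$. Averaged over the signs, the best test error is then at least $\lambda_0/(2n)$. By (16), its average over both the signs and $P$ is at least $\lambda_0/(4n)=\Gamma\epsilon$. Some fixed choice of signs attains at least this average. ∎
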